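# A Classification of Partial Monitoring Games by Bayesian Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite partial monitoring when the unknown outcome distribution is drawn from a fixed prior with a continuous positive density. Minimax regret is known to divide these games into four classes. We show that Bayesian regret divides them into five, with optimal rates $0$, $\log T$, $(\log T)^2$, $T^{1/3}$ and $T$. The class is decided by linear algebra and does not depend on the prior. We also find the exact leading constant in the $(\log T)^2$ and $T$ classes, and in the $T^{1/3}$ class whenever the loss gaps are identifiable. The proofs localize the prior at two-way ties, as Komiyama, Ariu, Kato and Qin (2021) did for best arm identification.

## 1 Introduction

A partial monitoring game has $K$ actions and an unknown parameter $\theta$ in a polytope $\Theta\subset\mathbb R^d$ with nonempty interior. Action $k\in[K]$ has an expected loss $\ell_k(\theta)\in[0,1]$ and finitely many signals $\sigma$, with probabilities $q_{k,\sigma}(\theta)$. All of these functions are affine in $\theta$. Signals of identically zero probability are dropped, and $q(\theta)$ is the vector of all signal probabilities.

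In round $t=1,\dots,T$, the forecaster chooses an action $I(t)$ and sees a fresh signal $Y(t)\sim q_{I(t),\cdot}(\theta)$. The loss is not shown. Every finite stochastic partial monitoring game has this form, with $\Theta$ the simplex of outcome distributions. So does the Bernoulli bandit, with $\Theta=[0,1]^K$.

Let $\Delta_k=\ell_k-\min_j\ell_j$. The frequentist regret and the Bayesian regret under a prior $H$ are
$$
\mathrm{Reg}_\theta(T)=\mathbb E_\theta\sum_{t=1}^T\Delta_{I(t)}(\theta),\qquad \mathrm{Reg}_H(T)=\int \mathrm{Reg}_\theta(T)\,dH(\theta).
$$
We write $\mathrm{Reg}^*_H(T)$ for the infimum of the latter over all algorithms.

Two growth rates are known for general games: the worst case over $\theta$ (Bartók et al., 2014) and the rate at a fixed $\theta$ (Komiyama et al., 2015). The third is the rate under a fixed prior. Lai (1987) found it for bandits, but to our knowledge it has remained undetermined for general games. This paper determines it.

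### 1.1 Regularity and observability conditions

**Assumption 1** (Continuous prior). $H$ has a density $h$ that is continuous on $\Theta$ and positive in its interior.

The *cell* of action $k$ is $\mathcal C_k=\{\theta\in\Theta:\Delta_k(\theta)=0\}$. Let $D_k$ be the set of actions with the same loss function as $k$. Let $\mathcal A$ contain one action from each such set whose cell has nonempty interior. The cells of $\mathcal A$ cover $\Theta$. The game is *trivial* if $|\mathcal A|=1$.

For distinct $a,b\in\mathcal A$, put $\delta_{ab}=\ell_b-\ell_a$ and $F_{ab}=\mathcal C_a\cap\mathcal C_b$. We call $a,b$ *neighbors*, written $a\sim b$, if $F_{ab}$ has dimension $d-1$. In that case let $N_{ab}=\{k:F_{ab}\subset\mathcal C_k\}$. Each $k\in N_{ab}$ satisfies $\ell_k=\ell_a+\lambda_k\delta_{ab}$ for some $\lambda_k\in[0,1]$ (Lemma 2).

For $S\subset[K]$, let $\mathcal V(S)$ be the span of the functions $q_{k,\sigma}$ with $k\in S$. These are the functions of $\theta$ that can be estimated without bias by adding up one statistic from each action in $S$. The game is

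- *globally observable* if $\delta_{ab}\in\mathcal V([K])$ for all $a\sim b$;
- *locally observable* if $\delta_{ab}\in\mathcal V(N_{ab})$ for all $a\sim b$;
- *freely observable* if $\delta_{ab}\in\mathcal V(D_a)$ for all ordered pairs $a\sim b$.

The first two conditions are standard. The third is the strongest. It says that an optimal action can be compared with its neighbors at no regret.

We say that *the gaps are identifiable* if $\ell_k-\ell_j\in\mathcal V([K])$ for all $j,k\in[K]$. This holds, for example, whenever $q(\theta)$ determines $\theta$.

### 1.2 Main results

**Table 1.** Optimal rates. The minimax column is known (Bartók et al., 2014; Lattimore and Szepesvári, 2019a) and is given up to logarithms.

| Game | Example | Minimax | Bayesian (this paper) |
|---|---|---|---|
| Trivial | One action is always best | $0$ | $0$ |
| Freely observable, nontrivial | Full information | $\sqrt T$ | $\log T$ |
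| Locally, not freely observable | Bandit | $\sqrt T$ | $(\log T)^2$ |
| Globally, not locally observable | Label-efficient prediction | $T^{2/3}$ | $T^{1/3}$ |
| Not globally observable | No feedback | $T$ | $T$ |

The leading constants have three ingredients.

**The mass of ties.** For $a\sim b$, let $\nu_{ab}$ be the measure on $F_{ab}$ with density $h/|\nabla\delta_{ab}|$ with respect to surface measure (counting measure if $d=1$).

**The price of information.** An *estimator* of $\delta_{ab}$ on $S$ is a family $f=(f_k)_{k\in S}$ of functions of the signal with $\sum_{k,\sigma}f_k(\sigma)q_{k,\sigma}\equiv\delta_{ab}$. Given costs $c_k(\theta)\ge0$, define
$$
\kappa(\theta)=\inf_f\Big(\sum_{k\in S}\sqrt{c_k(\theta)\,\mathrm{Var}_\theta f_k}\Big)^2 .
$$
This is the least cost of one unit of inverse variance. We use two cases:

- the *local price* $\kappa^{\rm loc}_{ab}$, with $S=N_{ab}$ and $c_k=\lambda_k$;
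- the *global price* $\kappa^{\rm glo}_{ab}$, with $S=[K]$ and $c_k=\Delta_k$.

**The value of a sequential test.** A possibly randomized test watches a Brownian motion with drift $x$, stops at time $\tau$, and announces $J\in\{\pm1\}$. Put
$$
r(x)=\mathbb E_x\tau+|x|\,\mathbb P_x[J\ne\operatorname{sign}x],\qquad \chi_B=\inf_{(\tau,J)}\int_{-B}^Br(x)\,dx,\qquad \chi=\sup_B\chi_B .
$$
This is the problem of Chernoff (1961) with a flat prior, and $\chi\in(0,\infty)$ is a universal constant.

Now define
$$
C_{\rm loc}=\frac12\sum_{(a,b)}\int\kappa^{\rm loc}_{ab}\,d\nu_{ab},\qquad
C_{\rm glo}=\chi\sum_{\{a,b\}}\int(\kappa^{\rm glo}_{ab})^{2/3}d\nu_{ab},\qquad
C_\infty=\mathbb E_H\min_k\mathbb E_H[\Delta_k\mid q(\theta)].
$$
The first sum is over ordered pairs of neighbors and the second over unordered pairs.

**Theorem 1** (Classification). Under Assumption 1, a trivial game has $\mathrm{Reg}^*_H(T)=0$. For a nontrivial game:

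1. If it is freely observable, then $\mathrm{Reg}^*_H(T)\asymp\log T$.
2. If it is locally but not freely observable, then $\mathrm{Reg}^*_H(T)/(\log T)^2\to C_{\rm loc}\in(0,\infty)$.
3. If it is globally but not locally observable, then $\mathrm{Reg}^*_H(T)\asymp T^{1/3}$. If also the gaps are identifiable, then $\mathrm{Reg}^*_H(T)/T^{1/3}\to C_{\rm glo}$.
4. If it is not globally observable, then $\mathrm{Reg}^*_H(T)/T\to C_\infty>0$.

Duplicate, degenerate and dominated actions are all allowed. The algorithms for parts 1–3 do not use the prior.

### 1.3 Intuitive derivation of the bounds

This subsection is informal. Komiyama et al. (2021) observed that the Bayesian simple regret of a bandit comes from a thin layer where the best two arms nearly tie. The prior is flat across this layer, and three-way ties are negligible. One can therefore screen down to two candidates and integrate a one-dimensional risk over the tie surface.

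Apply this to a point where $a$ is optimal and $\delta_{ab}=y$ is small. Such points have prior mass about $d\nu_{ab}\,dy$, and learning the sign of $y$ takes about $y^{-2}$ informative draws.

- If $a$ is itself informative, the forecaster pays only while it is mistaken. The regret is of order $1/y$, and $\int_{T^{-1/2}}^1dy/y\asymp\log T$.
- If information costs order $y$ per draw, the forecaster must also pay to confirm a correct belief. The regret is $2\kappa^{\rm loc}\log(Ty^2)/y$, which integrates to $\kappa^{\rm loc}(\log T)^2/2$.
- If information costs order one per draw, the regret is roughly $\min(Ty,\kappa^{\rm glo}/y^2)$. The layer $y\asymp T^{-1/3}$ dominates, and inside it the game is a sequential test.

### 1.4 Related work

**Minimax regret.** The four-way classification and the geometry of cells come from Bartók et al. (2011, 2014). Lattimore and Szepesvári (2019a) completed it for degenerate games. The Bayesian bounds of Lattimore and Szepesvári (2019b) hold uniformly over priors, and so have the minimax orders.

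**Gap-dependent regret.** Komiyama et al. (2015) found the optimal coefficient of $\log T$ at a fixed $\theta$. That limit is not uniform near ties, so it does not determine the Bayesian regret. The finite-time bounds of Bartók et al. (2012) and Tsuchiya et al. (2023, 2024) can be integrated over a prior. This gives $O((\log T)^2)$ for nondegenerate locally observable games, and $T^{1/3}$ times logarithms for globally observable games. Theorem 1 removes those logarithms, identifies the $\log T$ class, and supplies the lower bounds and constants.

**Bayesian bandits.** Part 2 extends the theorem of Lai (1987) to general feedback. Atsidakou et al. (2023) give finite-time logarithmic Bayesian bounds for Gaussian and linear bandits. The mass of near ties also governs other versions of Bayesian best arm identification (Jang et al., 2024; Huang et al., 2026).

**Sequential testing and design.** The scaling in part 3 and its Brownian limit are classical for a single population (Chernoff, 1961; Bickel and Yahav, 1972). Adusumilli (2025) separates allocation from stopping in a minimax problem with two treatments. Our prices and their duals are cost-weighted forms of Elfving's (1952) optimal design. Our elimination routine is modeled on Bartók et al. (2011), and estimating a gap before verifying it follows Jin et al. (2021).

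## 2 Proposed Algorithms

From now on the game is nontrivial and $L=\log T$. Constants $c,C>0$ may depend on the game, the prior and fixed tuning parameters, but not on $\theta$ or $T$. All lemmas are proved in the appendix.

### 2.1 Building blocks

Let $g(\theta)=\min_{a\ne b\in\mathcal A}|\delta_{ab}(\theta)|$. A point of $F_{ab}$ is *regular* if it is interior to $\Theta$ and has $\Delta_k>0$ for every $k\notin N_{ab}$.

**Lemma 2** (Geometry of ties).

1. For $a\sim b$ and $k\in N_{ab}$, we have $\ell_k=\ell_a+\lambda_k\delta_{ab}$ with $\lambda_k\in[0,1]$. Almost every point of $F_{ab}$ is regular. Near a regular point, $\min_k\ell_k=\min(\ell_a,\ell_b)$.
2. There is $C_0>1$ such that $\Delta_a\le C_0\max_{b\sim a}(\ell_a-\ell_b)^+$ on $\Theta$ for all $a\in\mathcal A$.
3. $H[g\le x]\le Cx$. Hence $\int e^{-cng^2}dH\le C/\sqrt n$ and $\int_{g>1/T}dH/g\le CL$. The prior probability that three actions of $\mathcal A$ have $\Delta\le x$ is at most $Cx^2$.
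4. For $a\sim b$, the restriction of $H$ to $\mathcal C_a$ is $\int_0^1\nu_{ab}^y\,dy$. Here $\nu^y_{ab}$ is carried by $\{\delta_{ab}=y\}$, has bounded mass, and tends weakly to $\nu_{ab}$ as $y\downarrow0$.

For interior $\theta$, the Fisher information of action $k$ in direction $v$ is
$$
\mathcal I_k(\theta;v)=\sum_\sigma\langle\nabla q_{k,\sigma},v\rangle^2/q_{k,\sigma}(\theta).
$$

**Lemma 3** (Prices). Let $\kappa$ be either price, and suppose $\delta_{ab}\in\mathcal V(S)$. Then $\kappa$ is continuous on $\Theta$. At a regular point $\theta$, we have $\kappa(\theta)>0$ if and only if $\delta_{ab}\notin\mathcal V(\{k\in S:c_k(\theta)=0\})$. In that case some $v$ satisfies
$$
\langle\nabla\delta_{ab},v\rangle=1,\qquad \kappa(\theta)\,\mathcal I_k(\theta;v)\le c_k(\theta)\quad(k\in S).
$$

A *design* $\pi$ is an estimator $f$ together with weights $w_k>0$. To *run it at size $n$*, draw each $k\in S$ exactly $\lceil nw_k\rceil$ times, and let $\hat\delta$ be the sum of the sample means of the $f_k$. Put
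$$
\mathrm{var}_\theta(\pi)=\sum_k\mathrm{Var}_\theta(f_k)/w_k,\qquad \mathrm{cost}_\theta(\pi)=\sum_kc_k(\theta)w_k .
$$

The *pilot* draws every action $\lceil L^{3/2}\rceil$ times. It returns a point $\hat\theta\in\Theta$ for which $q(\hat\theta)$ is nearest to the empirical frequencies in the maximum norm. The pilot is *good* if $\|q(\hat\theta)-q(\theta)\|_\infty\le2L^{-1/5}$. By Hoeffding's inequality, this has probability at least $1-T^{-2}$ for large $T$.

**Lemma 4** (Choice of design). Let $\kappa$ be a local price in a locally observable game, or a global price in a game with identifiable gaps. For each $\epsilon>0$, there are $\beta>0$ and a finitely valued rule $\hat\theta\mapsto\pi$ with $\mathrm{var}_{\hat\theta}(\pi)\le1-\beta$ and the following property. For large $T$ and a good pilot, uniformly in $\theta$,
$$
\mathrm{var}_\theta(\pi)=\mathrm{var}_{\hat\theta}(\pi)+o(1)\le1,\qquad \mathrm{cost}_\theta(\pi)\le\kappa(\theta)+\epsilon,\qquad\kappa(\hat\theta)=\kappa(\theta)+o(1).
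$$

For such a design run at size $n$, Bernstein's inequality gives a constant $C_1$ with
$$
\mathbb P_\theta[\pm(\hat\delta-\delta_{ab})\ge x]\le e^{-n\varphi(x)},\qquad\varphi(x)=\frac{x^2}{2(1+C_1x)}.\tag{1}
$$

**Lemma 5** (A test with finitely many steps). For each integer $B\ge1$, there is a randomized test that reads at most $B^3$ independent $N(x/B^2,1/B^2)$ increments, each counted as time $B^{-2}$. Its risk $r$ is continuous and satisfies $r(x)\le B+|x|$ and $\int_{-B}^Br\le\chi+4/B$.

### 2.2 Three exploration procedures

Every estimate uses fresh draws. When no design is named, we use an arbitrary fixed estimator. To *commit* to an action is to play it in all remaining rounds. Each procedure is cut off at round $T$.

> **Algorithm 1: Greedy descent** (freely observable games)
>
> Fix $\gamma>1$ with $\gamma(1-1/C_0)<1$, and fix $a_0\in\mathcal A$. In epoch $j=0,1,\dots$:
>
> 1. Draw each action of $D_{a_j}$ exactly $\lceil\gamma^{2j}\rceil$ times, and estimate $\delta_{a_jb}$ for all $b\sim a_j$.
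> 2. If some estimate is negative, let $a_{j+1}$ be the neighbor with the smallest estimate. Otherwise let $a_{j+1}=a_j$.

The next algorithm uses the following routine, which we call *Elimination*. Initially all actions of $\mathcal A$ are alive and all pairs of neighbors are open. A pair is *active* if it is open and has an alive member.

In phase $j=1,2,\dots$, estimate $\delta_{ab}$ for every active pair from $\lceil C_2L4^j\rceil$ draws of each action of $N_{ab}$, where $C_2$ is a large constant. If $|\hat\delta_{ab}|>2^{-j}$, close the pair and kill its empirically worse member. When no active pair remains, commit to an alive action, or to any action if none is alive.

> **Algorithm 2: Screen and verify** (locally observable games; $0<\epsilon<1/2$)
>
> 1. Run the pilot.
> 2. Run Elimination. Interrupt it after the first phase $j$ in which some alive $a$ has latest estimates $\hat\delta_{ab}\ge2^{-j}L^{-1/4}$ for all $b\sim a$.
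> 3. For each $b\sim a$, put $z_b=(1-\epsilon)\hat\delta_{ab}$ and $\Lambda_b=\log^+(Tz_b^2)+\epsilon L$. Run the design of Lemma 4 for $\kappa_{ab}^{\rm loc}$ at size $\Lambda_b/\varphi(z_b)$.
> 4. If each new estimate is at least $z_b$, commit to $a$. Otherwise run Elimination afresh, without interruption.

The neighbor graph is connected: by Lemma 2(2), at an interior point of any cell, every other action of $\mathcal A$ has a strictly better neighbor. In a globally observable game, therefore, $n$ draws of every action give unbiased estimates $\hat\ell_a$ of $\ell_a-\ell_{a_0}$ for all $a\in\mathcal A$, where $a_0\in\mathcal A$ is fixed. By Hoeffding's inequality, the error $E=\max_{a,b}|\hat\ell_b-\hat\ell_a-\delta_{ab}|$ satisfies
$$
\mathbb P_\theta[E\ge x]\le Ce^{-c_1nx^2}.\tag{2}
$$

> **Algorithm 3: Screen and test** (identifiable gaps; $\epsilon>0$, $0<\eta\le1/2$, $B\in\mathbb N$)
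>
> 1. *Screening.* For $n=1,2,4,\dots$ up to $\eta T^{2/3}$, draw every action $n$ times. Let $u_n^2=4\log(T^{2/3}/n)/(c_1n)$. If the empirically best action of $\mathcal A$ leads the second by more than $u_n$, commit to it.
> 2. If screening ends undecided, let $a,b$ be its last two leaders, listed in a fixed order. If $a\not\sim b$, commit to either one.
> 3. Run the pilot, take the design $\pi$ of Lemma 4 for $\kappa^{\rm glo}_{ab}$, and put $s=((\kappa^{\rm glo}_{ab}(\hat\theta)+\epsilon)/T)^{1/3}$.
> 4. Run the test of Lemma 5. For each increment, run $\pi$ at size $(Bs)^{-2}$ and supply $\hat\delta/(sB^2)$ plus independent $N(0,(1-\mathrm{var}_{\hat\theta}(\pi))/B^2)$ noise. Commit to $a$ if $J=1$ and to $b$ otherwise.

### 2.3 Regret analysis

**Theorem 6** (Upper bounds). Under Assumption 1:

1. A freely observable game has $\mathrm{Reg}_H^*(T)=O(L)$.
2. A locally observable game has $\mathrm{Reg}_H^*(T)\le(C_{\rm loc}+o(1))L^2$.
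3. A globally observable game has $\mathrm{Reg}_H^*(T)=O(T^{1/3})$. With identifiable gaps, $\mathrm{Reg}_H^*(T)\le(C_{\rm glo}+o(1))T^{1/3}$.
4. Every game has $\mathrm{Reg}_H^*(T)\le(C_\infty+o(1))T$.

The proof integrates the following four lemmas across the tie surfaces.

**Lemma 7** (Greedy descent). The expected regret at $\theta$ in epoch $j$ of Algorithm 1 is at most $C\gamma^j\exp(-c\gamma^{2j}g^2)$.

**Lemma 8** (Screen and verify). Uniformly over $\theta\in\mathcal C_a$ with $g(\theta)>0$, Algorithm 2 satisfies
$$
\mathrm{Reg}_\theta(T)\le\sum_{b\sim a}\frac{2(\kappa_{ab}^{\rm loc}+\epsilon)\big(\log^+(T\delta_{ab}^2)+\epsilon L\big)}{(1-\epsilon)^2\,\delta_{ab}}+\frac{o(L)}{g}+O(L^{3/2}).
$$

**Lemma 9** (Screening). In any globally observable game, step 1 of Algorithm 3 has the following properties.

1. Its draws and commitments have Bayesian regret at most $C\sqrt{\eta\log(1/\eta)}\,T^{1/3}+C$, where $C$ depends only on the game and the prior.
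2. Committing to the last leader when screening ends undecided adds $O(T^{1/3})$.
3. At $\theta$, it ends undecided with leaders $a,b$ with probability at most $\psi(T^{1/3}\delta_{ab})$. Here $\psi(y)=\min(1,Ce^{-cy^2})$ does not depend on $\epsilon$ or $B$.
4. Let $\mathcal E$ be the event that it ends undecided with leaders $a,b$, and either $a\not\sim b$ or $\theta\notin\mathcal C_a\cup\mathcal C_b$. Then $\mathbb E_H[\mathbf 1_{\mathcal E}(T^{2/3}+T\max(\Delta_a,\Delta_b))]=O(L^{3/2})$.

**Lemma 10** (Testing). The test in Algorithm 3 lasts $O(T^{2/3})$ rounds. Suppose the pilot is good and $\theta\in\mathcal C_a\cup\mathcal C_b$. Put $y=T^{1/3}\delta_{ab}(\theta)$ and $\kappa_\epsilon=\kappa_{ab}^{\rm glo}(\theta)+\epsilon$. The expected regret of step 4 is at most $CT^{2/3}(1+|y|)$. Uniformly for bounded $y$, it is also at most
$$
T^{2/3}\big(\kappa_\epsilon^{1/3}\,r(y/\kappa_\epsilon^{1/3})+o(1)\big).
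$$

**Proof of Theorem 6.**

*Part 1.* By Lemmas 7 and 2(3), each epoch has Bayesian regret $O(1)$. There are $O(L)$ epochs.

*Part 2.* The set $\{g\le1/T\}$ contributes $O(1)$. Integrate Lemma 8 over its complement. By Lemma 2(3), the last two terms give $o(L^2)$, and the $\epsilon L$ terms give at most $C\epsilon L^2$ with $C$ independent of $\epsilon$.

The weight $2\log^+(Ty^2)\,dy/y$ on $(0,1]$ has mass $L^2/2$, and only $O(L)$ of it lies above any fixed $y_0>0$. Lemmas 2(4) and 3 therefore give
$$
\int_{\mathcal C_a}(\kappa^{\rm loc}_{ab}+\epsilon)\frac{2\log^+(T\delta_{ab}^2)}{\delta_{ab}}\,dH=\frac{L^2}2\Big(\int(\kappa^{\rm loc}_{ab}+\epsilon)\,d\nu_{ab}+o(1)\Big).
$$
Sum over $(a,b)$, let $T\to\infty$, and then let $\epsilon\to0$.

*Part 3.* The first claim follows from Lemma 9(1–2) with $\eta=1/2$.

For the second, use Algorithm 3. The pilot, its failure and the event $\mathcal E$ together contribute $O(L^{3/2})$. Apart from screening, what remains is the regret of step 4 on a pair $a\sim b$ with $\theta\in\mathcal C_a\cup\mathcal C_b$.

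Slice both cells by Lemma 2(4), and apply Lemmas 9(3) and 10 with dominated convergence. After division by $T^{1/3}$, this regret has upper limit at most
$$
\int\!\!\int_{\mathbb R}\psi(y)\,\kappa_\epsilon^{1/3}r(y/\kappa_\epsilon^{1/3})\,dy\,d\nu_{ab}
\le\Big(\chi+\frac4B+2\int_{|x|>B}|x|\,\psi(\epsilon^{1/3}x)\,dx\Big)\int\kappa_\epsilon^{2/3}d\nu_{ab}.
$$
Sum over pairs. Then let $B\to\infty$, $\eta\to0$ and $\epsilon\to0$, in that order.

*Part 4.* Draw each action $\lceil\sqrt T\rceil$ times and commit to the action with the least posterior mean gap. The infinite sequence of signals determines $q(\theta)$, and given $q(\theta)$ it is independent of $\theta$. By martingale convergence, the posterior mean gaps tend in $L^1$ to $\mathbb E_H[\Delta_k\mid q(\theta)]$. ∎

## 3 Lower Bound of Bayesian Regret

### 3.1 Lower bound

**Theorem 11** (Lower bounds for arbitrary algorithms). Under Assumption 1, for a nontrivial game:

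1. $\mathrm{Reg}^*_H(T)\ge cL$.
2. If it is locally observable, then $\mathrm{Reg}^*_H(T)\ge(C_{\rm loc}-o(1))L^2$.
3. If it is globally observable, then $\liminf \mathrm{Reg}^*_H(T)/T^{1/3}\ge C_{\rm glo}$.
4. $\mathrm{Reg}^*_H(T)\ge C_\infty T$, and $C_\infty>0$ if the game is not globally observable.

The idea is to cross each tie surface in the direction of Lemma 3, along which information is most expensive. The first lemma makes that direction piecewise constant. The other two bound the regret along the resulting lines.

A *patch* for a given price is a triple $(P,v,\bar\kappa)$. Here $P$ is a compact set of regular points of $F_{ab}$, $\langle\nabla\delta_{ab},v\rangle=1$, $\bar\kappa>0$, and
$$
\bar\kappa\,\mathcal I_k(\theta;v)\le c_k(\theta)\qquad(\theta\in P,\ k\in S).\tag{3}
$$

**Lemma 12** (Patches). For either price, $p\in\{1,2/3\}$ and $\epsilon>0$, there are finitely many patches with disjoint sets $P_i$ such that $\sum_i\bar\kappa_i^{\,p}\nu_{ab}(P_i)\ge\int\kappa^pd\nu_{ab}-\epsilon$.

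**Lemma 13** (Cost of confirmation). Take a patch for $\kappa^{\rm loc}_{ab}$ and any sequence of algorithms with $\mathrm{Reg}_H(T)\le L^3$. Then
$$
\int_P\int_0^{1/L}\mathrm{Reg}_{\theta_0+yv}(T)\,dy\,d\nu_{ab}(\theta_0)\ge\Big(\frac{\bar\kappa\,\nu_{ab}(P)}2-o(1)\Big)L^2 .
$$

**Lemma 14** (Reduction to a sequential test). Take a patch for $\kappa^{\rm glo}_{ab}$, a point $\theta_0\in P$, and $s=(\bar\kappa/T)^{1/3}$. For every $B$ and every sequence of algorithms,
$$
\liminf_{T\to\infty}\ T^{-1/3}\int_{-Bs}^{Bs}\mathrm{Reg}_{\theta_0+yv}(T)\,dy\ge\bar\kappa^{2/3}\chi_B .
$$

**Proof of Theorem 11.** Let $P$ be a compact set of regular points and let $\langle\nabla\delta_{ab},v\rangle=1$. In the coordinates $\theta=\theta_0+yv$ with $\theta_0\in P$, Assumption 1 gives
$$
dH=(1+o(1))\,d\nu_{ab}(\theta_0)\,dy\qquad\text{uniformly as }y\to0.\tag{4}
$$
For small $|y|$, Lemma 2(1) gives
$$
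\Delta_k(\theta)=\lambda_ky^++(1-\lambda_k)y^-\quad(k\in N_{ab}),\qquad\Delta_k(\theta)\ge c\quad(k\notin N_{ab}).\tag{5}
$$

*Part 1.* Fix such $P$ and $v$ with $\nu_{ab}(P)>0$, and put $\theta^\pm=\theta_0\pm yv$ for small $y>0$. By (5), $\Delta_k(\theta^+)+\Delta_k(\theta^-)\ge y$ for every $k$.

Each round adds at most $Cy^2$ to the KL divergence between the two histories. For $y\le c/\sqrt t$, Pinsker's inequality puts the two laws of $I(t)$ within total variation $1/2$. The two expected gaps in round $t$ then sum to at least $y/2$. Integrating with (4) gives Bayesian regret at least $c/t$ in round $t$. Sum over $t$.

*Parts 2 and 3.* At a regular point of $F_{ab}$, the only optimal members of $\mathcal A$ are $a$ and $b$. So patches on different tie surfaces are disjoint. Sufficiently thin tubes over finitely many disjoint compact sets are also disjoint. In Lemma 13, the tubes for $(a,b)$ and $(b,a)$ lie on opposite sides of $F_{ab}$. We may therefore add the contributions of all patches, using (4).

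Part 2 now follows from Lemmas 12 and 13, since an algorithm with regret above $L^3$ satisfies the claim anyway. Part 3 follows from Lemmas 12 and 14, Fatou's lemma in $\theta_0$, and $B\to\infty$.

*Part 4.* Given $q(\theta)$, the action $I(t)$ is independent of $\theta$. Each round thus costs at least $C_\infty$.

Suppose $\delta_{ab}\notin\mathcal V([K])$. This space contains the constants, so some $v$ with $\langle\nabla\delta_{ab},v\rangle=1$ is orthogonal to every $\nabla q_{k,\sigma}$. With this $v$, the two histories in part 1 have the same law for all small $y$. Every round then costs at least a constant, and Theorem 6(4) forces $C_\infty>0$. ∎

**Proof of Theorem 1.** Given Theorems 6 and 11, it remains to check that the constants are positive and finite.

The prices are continuous, hence bounded. At a regular point, the actions of zero cost are $D_a$ for the local price and $N_{ab}$ for the global price. By Lemma 3, some local price has a positive integral when free observability fails. Some global price has one when local observability fails.

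For any Brownian test, the KL divergence between drifts $x$ and $-x$ is $2x^2\mathbb E_x\tau$. We use the Bretagnolle–Huber inequality, $\int\min(d\mathbb P,d\mathbb Q)\ge e^{-\mathrm{KL}(\mathbb P,\mathbb Q)}/2$. For $x\in[1/2,1]$ it gives
$$
r(x)+r(-x)\ge\mathbb E_x\tau+\tfrac14e^{-2\mathbb E_x\tau}\ge\tfrac14 .
$$
Hence $\chi>0$. Finally, Theorem 11(3) and the $O(T^{1/3})$ upper bound, applied to Example 3 below, give $\chi<\infty$. ∎

### 3.2 Towards the remaining constants

Theorem 1 gives the order of the regret for every game, but it leaves two constants undetermined.

In a freely observable game, two tied actions may supply information at different rates. Playing the slightly worse one can then be worthwhile, and we expect the constant to be the value of a control problem.

In the $T^{1/3}$ class with unidentifiable gaps, the forecaster may be unable to learn what an exploratory action costs. There $C_{\rm glo}$ remains a lower bound, but we do not claim that it is attained.

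## 4 Examples

**Example 1** (Bernoulli bandit). Let $\ell_k=1-\theta_k$. Then $N_{ab}=\{a,b\}$ and $\kappa^{\rm loc}_{ab}=\theta_b(1-\theta_b)$, and part 2 recovers Lai's law. The constant $C_{\rm loc}$ is half of the constant $C_{\rm opt}$ of Komiyama et al. (2021). For the uniform prior it equals $\frac{K-1}{2(K+1)}$.

**Example 2** (Censored newsvendor). The demand $X$ and the order $a$ lie in $\{0,\dots,m\}$, and $\theta$ is the law of $X$. With linear overage and underage costs, neighbors are consecutive orders. The difference $\delta_{a,a+1}$ is proportional to $\mathbb P[X\le a]-\alpha$, where $\alpha\in(0,1)$ is the critical fractile.

If only the sales $\min(X,a)$ are seen, order $a+1$ estimates this difference but order $a$ does not. The Bayesian regret is then of order $(\log T)^2$. If the seller also sees whether any demand was lost, the game is freely observable and the regret is of order $\log T$. The minimax rate is the same in both cases. Besbes and Muharremoglu (2013) showed the value of this extra bit for frequentist regret.

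**Example 3** (Label-efficient prediction). A bit has mean $\theta$. Two actions guess it, with zero-one loss and no feedback. A third reveals it at loss one. The only tie is $\theta=1/2$, which has mass $h(1/2)/2$ and global price $1/2$. Hence
$$
\mathrm{Reg}^*_H(T)\sim2^{-5/3}\chi\,h(1/2)\,T^{1/3}.
$$

## 5 Conclusion and Discussion

Under a continuous positive prior, every finite partial monitoring game has one of five regret rates. The comparison with the minimax theory has two parts.

- The $\sqrt T$ class splits in two. The deciding question is whether each side of a tie can estimate the loss difference by itself.
- The $T^{2/3}$ class stays polynomial. Its regret drops to $T^{1/3}$ because the difficult parameters form a layer of prior mass about $T^{-1/3}$.

Priors that vanish or blow up on the tie surfaces, and games with infinitely many actions, are outside this analysis.

## Appendix A. General Lemmas

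### A.1 Proof of Lemma 2

*Part 1.* The representation of $\ell_k$ is standard (Lattimore and Szepesvári, 2019a). For $k\in N_{ab}$, the function $\ell_k-\ell_a$ vanishes on $F_{ab}$, so it is a multiple $\lambda_k\delta_{ab}$. Evaluating in the interiors of $\mathcal C_a$ and $\mathcal C_b$ gives $0\le\lambda_k\le1$.

Since $\delta_{ab}$ takes both signs on $\Theta$, its zero set meets $\partial\Theta$ in a set of zero surface measure. For $k\notin N_{ab}$, the affine function $\ell_k-\ell_a$ is not identically zero on $F_{ab}$, so it vanishes only on a null subset. Thus almost every point is regular. Near such a point only members of $N_{ab}$ can be optimal, and their losses lie between $\ell_a$ and $\ell_b$.

*Part 2.* Fix $\theta_a$ in the interior of $\mathcal C_a$, and let $\theta\notin\mathcal C_a$. The segment from $\theta_a$ to $\theta$ leaves $\mathcal C_a$ at a point $\theta'=\theta_a+t(\theta-\theta_a)$ with $0<t<1$. This point lies in another cell $\mathcal C_b$ with $b\in\mathcal A$. For almost every $\theta$ we have $b\sim a$, because the other intersections have dimension at most $d-2$. Then
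$$
(\ell_a-\ell_b)(\theta)=\frac{1-t}{t}\,\delta_{ab}(\theta_a)\ge c(1-t),\qquad\Delta_a(\theta)\le C|\theta-\theta'|\le C(1-t).
$$
Continuity extends the resulting inequality to every $\theta$.

*Part 3.* Each $\delta_{ab}$ is nonconstant and $h$ is bounded, so $H[g\le x]\le Cx$. The two integral bounds follow by integration by parts.

For distinct $a,b,b'\in\mathcal A$, the functions $\delta_{ab}$ and $\delta_{ab'}$ are linearly independent. Otherwise one of the three losses would be a strict convex combination of the other two, and its cell would have empty interior. If their gradients are independent, the set where both are at most $x$ in absolute value has volume $O(x^2)$. If not, a linear combination of them is a nonzero constant, and that set is empty for small $x$.

*Part 4.* Give $\mathcal C_a\cap\{\delta_{ab}=y\}$ the surface density $h/|\nabla\delta_{ab}|$ and apply Fubini's theorem. These convex slices converge to $F_{ab}$ in Hausdorff distance, and $h$ is continuous. ∎

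### A.2 Proof of Lemma 3

*Continuity.* As an infimum of continuous functions, $\kappa$ is upper semicontinuous. Fix $\theta_1$ and $\eta\in(0,1)$. Near $\theta_1$, every $c_k$ and every $q_{k,\sigma}$ is at least $1-\eta$ times its value at $\theta_1$. Since
$$
\mathrm{Var}_\theta f_k=\min_m\sum_\sigma q_{k,\sigma}(\theta)(f_k(\sigma)-m)^2,
$$
we get $\kappa\ge(1-\eta)^2\kappa(\theta_1)$ there. So $\kappa$ is also lower semicontinuous.

*Positivity.* Let $S_0$ be the set of actions of zero cost, which contains $a$. If $\delta_{ab}\in\mathcal V(S_0)$, then $\kappa(\theta)=0$. Otherwise choose $u$ with $\langle\nabla\delta_{ab},u\rangle=1$ and $\mathcal I_k(\theta;u)=0$ on $S_0$. By Cauchy–Schwarz, every estimator satisfies
$$
1=\sum_{k,\sigma}f_k(\sigma)\langle\nabla q_{k,\sigma},u\rangle\le\sum_{k\in S\setminus S_0}\sqrt{\mathcal I_k(\theta;u)\,\mathrm{Var}_\theta f_k}.
$$
Hence $\kappa(\theta)>0$.

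*The direction.* For $\phi\in\mathcal V(S)$, let $\|\phi\|$ be the infimum of $\sum_k\sqrt{c_k\mathrm{Var}_\theta f_k}$ over estimators of $\phi$. This is a seminorm that vanishes on constants. By the Hahn–Banach theorem, some linear functional bounded by it takes the value $\sqrt{\kappa(\theta)}$ at $\delta_{ab}$. The functional vanishes on constants, so it has the form $\phi\mapsto\langle\nabla\phi,u\rangle$.

Apply it to $\phi=\sum_\sigma f(\sigma)q_{k,\sigma}$ with $f(\sigma)=\langle\nabla q_{k,\sigma},u\rangle/q_{k,\sigma}(\theta)$. This gives $\mathcal I_k(\theta;u)\le\sqrt{c_k\mathcal I_k(\theta;u)}$, that is, $\mathcal I_k(\theta;u)\le c_k$. Take $v=u/\sqrt{\kappa(\theta)}$. ∎

### A.3 Proof of Lemma 4

Optimizing the weights gives $\kappa(\theta)=\inf\{\mathrm{cost}_\theta(\pi):\mathrm{var}_\theta(\pi)<1\}$. By continuity and compactness, there are $\beta>0$ and finitely many designs with the following property. At every point of $\Theta$, one of them has variance at most $1-\beta$ and cost at most $\kappa+\epsilon/2$. Choose such a design at $\hat\theta$.

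The variances, the costs and $\kappa$ are continuous on the compact set $\Theta$, and they depend on $\theta$ only through $q(\theta)$. For the global price, this is where identifiable gaps are needed. They are therefore uniformly continuous functions of $q(\theta)$. For a good pilot, their values at $\hat\theta$ and $\theta$ differ by $o(1)$. ∎

### A.4 Proof of Lemma 5

Take a test with $\int_{-B}^Br\le\chi_B+1/B$. If it has not stopped by time $B$, stop it and announce the sign of the process. With $\Phi$ the standard normal distribution function, this adds at most
$$
\int_{\mathbb R}|x|\,\Phi(-|x|\sqrt B)\,dx=\frac1{2B}.\tag{6}
$$
Next, delay stopping until the next multiple of $B^{-2}$. This adds at most $2/B$.

The Brownian bridges between grid points have a law that does not depend on $x$. The test can generate them itself, so it needs only the increments. Their joint law is continuous in $x$ in total variation, which makes $r$ continuous. ∎

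## Appendix B. Lemmas for Upper Bound

### B.1 Proof of Lemma 7

Let $E_j$ be the largest estimation error in epoch $j$, and put $\rho=1-1/C_0$. By Lemma 2(2),
$$
\Delta_{a_{j+1}}\le\Delta_{a_j}-\max_{b\sim a_j}(\ell_{a_j}-\ell_b)^++2E_j\le\rho\Delta_{a_j}+2E_j .
$$
Thus $X_j=\gamma^j\Delta_{a_j}$ satisfies $X_{j+1}\le\gamma\rho X_j+2\gamma^{j+1}E_j$.

By Hoeffding's inequality, the sub-Gaussian norm of $\gamma^jE_j$ is bounded uniformly in $j$ and $\theta$. Since $\gamma\rho<1$, the triangle inequality gives the same for $X_j$.

Every action drawn in epoch $j$ has gap $\Delta_{a_j}$, which is either zero or at least $g$. The expected regret of the epoch is therefore at most
$$
C\gamma^j\,\mathbb E_\theta[X_j\mathbf 1\{X_j\ge\gamma^jg\}]\le C\gamma^je^{-c\gamma^{2j}g^2}.\qquad∎
$$

### B.2 Proof of Lemma 8

Only $O(L)$ phases fit in the horizon. Call a run of Elimination *safe* if all errors in each phase $j$ are at most $2^{-j}$. Call it *typical* if they are at most $2^{-j}L^{-1/3}$.

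For large $C_2$, Hoeffding's inequality bounds the probability of an unsafe run by $T^{-2}$, and that of an atypical run by $CLe^{-cL^{1/3}}$. Unsafe runs and bad pilots add $O(1/T)$ to the regret, and we disregard them below. The pilot itself costs $O(L^{3/2})$.

*Safe runs.* Every pair is closed with the correct sign, so the optimal action stays alive. A pair active in phase $j>1$ was left open in phase $j-1$, so $|\delta_{ab}|\le2^{2-j}$. This bound is trivial for $j=1$.

Each pair containing an alive action is either active or closed in that action's favor. By Lemma 2(2), actions alive at the start of phase $j$ have gap at most $C2^{-j}$. By Lemma 2(1), so does every action drawn in that phase.

Phase $j$ therefore costs at most $CL2^j$, and it occurs only if $2^j\le4/g$. When no active pair remains, an alive action has no better neighbor and is optimal. Thus uninterrupted Elimination has regret $O(L/g)$. On a safe run, the interruption rule applies no later than the last phase.

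*Typical runs.* Suppose the run is interrupted with candidate $a$, and the pair $\{a,b\}$ was last measured in phase $i$. Then
$$
\hat\delta_{ab}\ge2^{-i}L^{-1/4}.\tag{7}
$$
On a typical run this gives $\delta_{ab}=(1+O(L^{-1/12}))\hat\delta_{ab}>0$ for every $b\sim a$. So $a$ is optimal.

The interruption comes no later than the first phase with $2^{1-j}L^{-1/4}\le g$. Step 2 thus costs $O(L+L^{3/4}/g)$.

For $k\in N_{ab}$ we now have $\Delta_k=\lambda_k\delta_{ab}$. By Lemma 4, step 3 costs at most
$$
\sum_{b\sim a}\delta_{ab}(\kappa^{\rm loc}_{ab}+\epsilon)\frac{2(1+C_1z_b)\Lambda_b}{z_b^2}+K^2 .
$$
For large $T$ we have $z_b=(1-\epsilon+o(1))\delta_{ab}\le\delta_{ab}$. The display is then at most the sum in the lemma plus $o(L)/g+O(L)$.

Also $\delta_{ab}-z_b\ge\epsilon z_b/2$ and $\varphi(\epsilon z/2)\ge\epsilon^2\varphi(z)/4$. By (1), each verification fails with probability at most $e^{-\epsilon^2\Lambda_b/4}=o(1)$. The restart therefore contributes $o(L)/g$.

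*Safe but atypical runs.* The actions of $N_{ab}$ were drawn in phase $i$, so their gaps are at most $C2^{-i}$. By (7), verifying this pair costs at most $CL^{3/2}2^i\le CL^{3/2}/g$. Step 2 and the restart cost $O(L/g)$. Multiplied by the probability of an atypical run, these terms are $o(1)/g$.

*Wrong commitments.* Suppose the candidate $a$ is not optimal. By Lemma 2(2), some $b\sim a$ has $u:=-\delta_{ab}\ge\max(g,\Delta_a/C_0)$.

Since $\varphi(x)/x$ increases, $\varphi(z_b+u)\ge\varphi(z_b)(1+u/z_b)$. Also $\Lambda_b\ge1$ for large $T$. By (1), whatever happened in step 2, this verification is passed with probability at most
$$
e^{-\Lambda_b(1+u/z_b)}\le\frac{T^{-\epsilon}}{Tz_b^2}\,e^{-u/z_b}.
$$
Committing costs at most $C_0Tu$. The product is at most $C_0T^{-\epsilon}u^{-1}(u/z_b)^2e^{-u/z_b}=O(T^{-\epsilon}/g)$. ∎

### B.3 Proof of Lemma 9

*Part 1.* Committing to a suboptimal $a$ at size $n$ requires $E\ge u_n+\Delta_a\ge u_n+g$. By (2) and Cauchy–Schwarz, its expected cost is at most
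$$
T\,\mathbb E_\theta[E\,\mathbf 1\{E\ge u_n+g\}]\le\frac{CT}{\sqrt n}\Big(\frac n{T^{2/3}}\Big)^2e^{-c_1ng^2/2}.
$$
By Lemma 2(3), the prior average is at most $CnT^{-1/3}$. The sum over $n$ is at most $C\eta T^{1/3}$.

Remaining undecided at size $n$ requires $E\ge g-u_n$. Averaged over the prior, this has probability at most $Cu_n$. The next set of draws therefore has Bayesian regret at most $Cnu_n$. These terms sum to at most $C\sqrt{\eta\log(1/\eta)}\,T^{1/3}$. The first set of draws costs at most $K$.

*Part 2.* The last leader has gap at most $E\,\mathbf 1\{E\ge g\}$. The first calculation above, with $u_n$ replaced by zero, gives Bayesian regret $CT/n$. At the last size, $n>\eta T^{2/3}/2$.

*Part 3.* The event requires $E\ge|\delta_{ab}|-u_n$ at the last size, where $u_n=O(T^{-1/3})$. Apply (2).

*Part 4.* Except with probability $T^{-2}$, both leaders have gap at most $u_n+2E\le x_T:=C\sqrt L\,T^{-1/3}$. We may assume $g>0$.

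If neither leader is optimal, the optimal action is a third member of $\mathcal A$ with gap at most $x_T$. If $a$ is optimal and $b\not\sim a$, Lemma 2(2) gives $b$ a better neighbor, which is again a third such action.

By Lemma 2(3), these parameters have prior mass $O(x_T^2)$. The expectation is therefore $O(x_T^2(T^{2/3}+Tx_T))+O(1/T)=O(L^{3/2})$. ∎

### B.4 Proof of Lemma 10

We have $s\asymp T^{-1/3}$, and there are at most $B^3$ increments. This gives the duration and the bound $CT^{2/3}(1+|y|)$.

Condition on a good pilot and put $x=\delta_{ab}(\theta)/s$. The variable $\hat\delta/(sB^2)$ has mean $x/B^2$ and variance $(\mathrm{var}_{\hat\theta}(\pi)+o(1))/B^2$. After centering, it is a sum of independent terms of size $O(s)$. Along any sequence of parameters and pilots on which the variance converges, it therefore converges weakly to a possibly degenerate normal law.

The added Gaussian noise has variance at least $\beta/B^2$. By Scheffé's lemma, it upgrades weak convergence to convergence in total variation. So the increments are uniformly within $o(1)$ in total variation of those in Lemma 5.

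Each increment costs at most $\kappa_\epsilon/(Bs)^2+K$. The expected regret of step 4 is thus at most
$$
\frac{\kappa_\epsilon}{s^2}\big(\mathbb E_x\tau+o(1)\big)+Ts|x|\big(\mathbb P_x[J\ne\operatorname{sign}x]+o(1)\big).
$$
Now use $s=(1+o(1))(\kappa_\epsilon/T)^{1/3}$ and the continuity of $r$. ∎

## Appendix C. Lemmas for Lower Bound

### C.1 Proof of Lemma 12

Fix a small $\eta>0$. At each regular point $\theta_0$ with $\kappa(\theta_0)>0$, take $v$ from Lemma 3 and put $\bar\kappa=(1-\eta)\kappa(\theta_0)$.

Then (3) holds near $\theta_0$. If $c_k(\theta_0)>0$, this follows by continuity. If $c_k(\theta_0)=0$, then every $\langle\nabla q_{k,\sigma},v\rangle$ is zero, so $\mathcal I_k(\cdot\,;v)$ vanishes identically. Shrink the neighborhood so that $\bar\kappa\ge(1-2\eta)\kappa$ on it.

Countably many such neighborhoods cover the regular points with $\kappa>0$. Make them disjoint, keep finitely many, and approximate each from inside by a compact set. Taking $\eta$ small proves the claim. ∎

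### C.2 Proof of Lemma 13

Assume $\nu_{ab}(P)>0$ and fix $0<\epsilon<1/2$. For $\theta_0\in P$ and $T^{-1/2+\epsilon}\le y\le1/L$, put $\theta=\theta_0+yv$ and $\theta'=\theta_0-\epsilon yv$. Write $R$ and $R'$ for the regrets at these two points.

For large $T$, a Taylor expansion gives
$$
\mathrm{KL}\big(q_{k,\cdot}(\theta),q_{k,\cdot}(\theta')\big)\le\frac{(1+\epsilon)^3y^2}{2}\,\mathcal I_k(\theta_0;v)\le\frac{(1+\epsilon)^3\,y\,\Delta_k(\theta)}{2\bar\kappa}.
$$
For $k\in N_{ab}$, the second inequality follows from (3) and (5). For other $k$, it holds because $\Delta_k(\theta)\ge c$ while $y\to0$. By the chain rule, the two histories have divergence $\mathrm{KL}\le(1+\epsilon)^3yR/(2\bar\kappa)$.

By (5), $\Delta_k(\theta)+\Delta_k(\theta')\ge\epsilon y$ for all $k$. The Bretagnolle–Huber inequality then gives $R+R'\ge\epsilon yTe^{-\mathrm{KL}}/2$. Combining the two bounds,
$$
R\ge\frac{2\bar\kappa}{(1+\epsilon)^3\,y}\Big[\log(Ty^2)-\log\Big(1+\frac{2y(R+R')}{\epsilon}\Big)\Big].
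$$

Integrate against $dy\,d\nu_{ab}$. The measure $dy\,d\nu_{ab}/y$ has mass of order $L$ on this range. By (4), $\iint(R+R')\,dy\,d\nu_{ab}\le CL^3$. Jensen's inequality therefore bounds the contribution of the second logarithm by $O(L\log L)$.

The first logarithm contributes
$$
\frac{\bar\kappa\,\nu_{ab}(P)}{2(1+\epsilon)^3}\,(1-4\epsilon^2-o(1))L^2 .
$$
Let $\epsilon\to0$. ∎

### C.3 Proof of Lemma 14

Put $\theta_x=\theta_0+sxv$ for $|x|\le B$. Define
$$
\xi_t=s\,\frac{\langle\nabla q_{I(t),Y(t)},v\rangle}{q_{I(t),Y(t)}(\theta_0)},\qquad V_t=s^2\sum_{i\le t}\mathcal I_{I(i)}(\theta_0;v).
$$
Under $\theta_0$, the $\xi_t$ are martingale differences of size $O(s)$, and $V_t$ is the sum of their conditional variances. The likelihood ratio of $\theta_x$ to $\theta_0$ after $t$ rounds is exactly $\prod_{i\le t}(1+x\xi_i)$.

*Step 1: regret dominates a testing risk.* Set $\lambda_k=0$ for $k\notin N_{ab}$. After the game, choose a round $U$ uniformly. Announce $J=-1$ with probability $\lambda_{I(U)}$, and $J=1$ otherwise.

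For $k\in N_{ab}$, (3) gives $\mathcal I_k(\theta_0;v)=0$. By (5), the gap $\Delta_k(\theta_x)$ is $s|x|$ times the probability that $k$ leads to a wrong announcement. For $k\notin N_{ab}$, (3) gives
$$
(1+o(1))\Delta_k(\theta_x)\ge\bar\kappa\,\mathcal I_k(\theta_0;v)+s|x|.
$$
Sum over rounds and use $Ts=\bar\kappa/s^2$ to obtain, uniformly in $|x|\le B$,
$$
(1+o(1))\,\mathrm{Reg}_{\theta_x}(T)\ge\frac{\bar\kappa}{s^2}\,\tilde r(x),\qquad\tilde r(x)=\mathbb E_{\theta_x}V_T+|x|\,\mathbb P_{\theta_x}[J\ne\operatorname{sign}x].
$$
Since $dy=s\,dx$ and $\bar\kappa/s=\bar\kappa^{2/3}T^{1/3}$, it suffices to prove that $\liminf\int_{-B}^B\tilde r\ge\chi_B$.

*Step 2: simulate the game from a Brownian motion.* Let $W$ have drift $x$ under $\mathbb Q_x$. We use Skorokhod's embedding (Kallenberg, 2002, Chapter 14). It states that any bounded mean-zero variable $\xi$ has the law of driftless Brownian motion stopped on leaving an independently chosen bounded interval. The exit time has mean $\mathbb E\xi^2$ and second moment at most $4\mathbb E\xi^4$.

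In each round, let the algorithm choose its action, and embed the $\theta_0$-law of $\xi_t$ in the next stretch of $W$. Then draw the signal from its $\theta_0$-law given $\xi_t$. Let $\tau_t$ be the Brownian time after round $t$. It is finite under every drift. Under $\mathbb Q_0$, the simulated history has the law of the real game at $\theta_0$.

Fix $A>0$. Let $m$ be the first round with $V_m\ge A+1$, or $T$ if there is none. For large $T$, $V_m\le A+2$. Under $\mathbb Q_0$, the martingales $\tau_t-V_t$ and $\sum_{i\le t}\xi_i^2-V_t$ have second moment $O(s^2)$ at round $m$. Expanding the logarithm shows that
$$
Z=\prod_{t\le m}(1+x\xi_t)\qquad\text{and}\qquad Z'=\exp\big(xW(\tau_m)-x^2\tau_m/2\big)
$$
satisfy $Z'/Z\to1$ in $\mathbb Q_0$-probability.

The process $e^{-x^2V_t}\prod_{i\le t}(1+x\xi_i)^2$ is a supermartingale, so $\mathbb E_0Z^2\le e^{x^2(A+2)}$. Hence $\mathbb E_0(Z-Z')^+\to0$. Both variables are likelihood ratios with mean one, so $\mathbb E_0|Z-Z'|\to0$.

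It follows that, under $\mathbb Q_x$, the simulated history up to round $m$ is within $o(1)$ in total variation of the real history at $\theta_x$. It also follows that $\tau_m-V_m\to0$ in $\mathbb Q_x$-probability.

*Step 3: define a Brownian test.* Stop at $\min(\tau_m,A)$ and announce as follows.

- If $\tau_m\ge A$, announce the sign of $W(A)$.
- If $\tau_m<A$ and $m=T$, announce the $J$ of step 1.
- Otherwise announce $1$. This case has probability $o(1)$, since $V_m\ge A+1$.

By step 2, the risk of this test satisfies
$$
r(x)\le\tilde r(x)+|x|\,\Phi(-|x|\sqrt A)+o(1)
$$
for each $x$. Since $r\le A+B$ on $[-B,B]$, dominated convergence applies to the error term. The integral in (6) gives
$$
\chi_B\le\liminf_{T\to\infty}\int_{-B}^B\tilde r(x)\,dx+\frac1{2A}.
$$
Let $A\to\infty$. ∎
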